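\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\es}{\epsilon^{\star}}
\newcommand{\one}{\mathbf{1}}

\title{Privacy Loss Is the Price of Adversarial Robustness\\ Through Randomized Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retraining a text classifier on words substituted by a differentially private mechanism has been proposed as a replacement for worst-case adversarial training. We determine when this replacement is guaranteed to work. To every word substitution threat model we attach one number $\es$, the least R\'enyi privacy loss of order $1/2$ of a label-preserving mechanism on single words. On sentences of $\ell$ words, $T$ rounds of black-box retraining to error $\eta$ give worst-case robustness once $T\log(1/\eta)$ exceeds about $\es\ell$. Below half of this threshold no strategy beats guessing, even if it perturbs whole sentences jointly and attacks its earlier models optimally. Neither constant can be improved. We also prove a trade-off with no black-box assumption. For locally private learners with $T$ rounds of interaction, robustness to word substitutions multiplies the sample complexity by $\exp(\Theta(\ell/T))$ in the worst case, up to polynomial factors. Hence $\Theta(\ell/\log\ell)$ rounds are necessary and sufficient to keep it polynomial.
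\end{abstract}

\section{Introduction}
Accurate text classifiers can be made to fail by replacing words with near synonyms \citep{alzantot}. Since the attacker chooses a replacement at every position, a sentence has exponentially many adversarial versions, and a robust classifier must be correct on all of them.

One line of defence optimizes a bound on the worst-case loss \citep{jia}. This needs access to the internals of the model. \citet{xu} proposed a simpler alternative. They substitute each training word with a private, density-aware Gumbel mechanism and then train in the ordinary way. Against an attacker whose substitutions come from the same mechanism, their models are often more accurate than certified ones. Their work raises a basic question. Can ordinary training on random perturbations deliver \emph{worst-case} robustness, and is privacy the right criterion for choosing the perturbations?

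In this paper we answer both parts. Let $\es$ be the least privacy loss with which a mechanism can hide a word among those that the attacker can confuse with it, while using only substitutions that preserve the label. Consider defences that call an ordinary training procedure in $T$ successive rounds, each time obtaining error $\eta$ on perturbed data of their choice. Up to rounding and constants inside the logarithm, robustness on sentences of length $\ell$ is
\[
\text{achievable if }\ T\log\tfrac1\eta>\es\ell,
\qquad
\text{impossible if }\ T\log\tfrac1\eta<\tfrac12\es\ell .
\]
The first round of the successful defence is the procedure of \citet{xu}, run with the most private mechanism. Later rounds reweight that mechanism. The impossibility applies to all perturbation strategies, private or not. Privacy loss therefore governs a problem whose statement does not mention privacy.

Our contributions are the following.
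\begin{itemize}
\item We determine the cost of black-box robust training within a factor of two, for every vocabulary, every substitution threat model and every number of rounds (Theorem~\ref{thm:law}).
\item We prove that substituting words independently is exactly optimal among all sentence-level mechanisms (Theorem~\ref{thm:tensor}). We estimate $\es$ for $\ell_\infty$ attacks and for nearest-neighbour substitutions.
\item We determine, up to constants in the exponent, the worst-case cost of robustness for locally private learners with $T$ rounds (Theorem~\ref{thm:local}). This lower bound is unconditional, and the learner knows the hypothesis class.
\end{itemize}

\section{Related Work}
\paragraph{Privacy Preservation}
Metric privacy was applied to word substitution by \citet{fernandes} and \citet{feyisetan}. In the local model, \citet{klnrs} separated one round from two using masked parities, and \citet{jmr} obtained round hierarchies from pointer chasing. Our hard class combines these two ideas. \citet{df} and \citet{dagan} showed that some ordinary learning problems need interaction. In our setting, ordinary learning needs none, and the need for almost linearly many rounds is caused by robustness.

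\paragraph{Adversarial Attacks and Certification}
Randomized smoothing \citep{cohen} was adapted to word substitutions by \citet{ye}. \citet{jones} instead map confusable words to a common representative. \citet{blum} and \citet{yang} showed that smoothing against $\ell_\infty$ attacks needs noise larger than the attack radius by roughly the square root of the dimension. Those results concern certificates for a smoothed classifier. Ours allow adaptive retraining and any final decision rule.

\paragraph{Adversarial Training}
Without restrictions on the learner, robustness has no distribution-free statistical cost \citep{hs}. The closest work to ours is that of \citet{mhs}, who reduce robust learning to ordinary learning. For perturbation sets of size $k$ they use $\mathrm{polylog}(k)$ calls, and they show that $\Omega(\log k)$ calls are needed for specially constructed sets. \citet{apu} perturb and smooth with one call when the labels are stable on a larger set than the attacker's. We know of no earlier bound that is tight for each threat model. Our upper bound uses the multiplicative weights of \citet{fs}, placed on the perturbations of each example as in \citet{fms}. What we add is the prior, the decision rule and the matching converse. Our trainer model follows oracle lower bounds for boosting \citep{freund,kl}.

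\paragraph{Connections between Privacy and Robustness}
\citet{lecuyer} showed that private predictions are robust. \citet{ghazi} showed that learning halfspaces privately and robustly is harder than meeting either requirement alone. \citet{bubeck} gave distributions on which statistical queries learn easily but cannot learn robustly, with any number of rounds. Our class is learnable under every distribution, which is why enough rounds overcome the obstacle. Hellinger affinities and multiplicative spectral bounds are tools from parallel repetition \citep{barak,ds}, and the proof of Theorem~\ref{thm:tensor} is in that tradition.

\section{Technical Preliminaries}
Logarithms are natural. The vocabulary $\W$ and the label set are finite.

\paragraph{Word Substitutions}
Each word $w$ has two sets, with $w\in A(w)\subseteq V(w)\subseteq\W$. The attacker may replace $w$ by any word of $A(w)$. Replacements from $V(w)$ preserve the label, so the defender may use them. The usual model is $V=A$, and a larger $V$ gives the defender some slack. For a sentence $x$, put $A(x)=\prod_iA(x_i)$ and $V(x)=\prod_iV(x_i)$. Two words, or two sentences, are \emph{confusable}, written $\sim$, if their attack sets intersect.

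An example is a triple $(c,x,y)$ with sentence $x\in\W^\ell$ and label $y$. The context $c\in\mathbb N$ cannot be altered, like the premise in the entailment task of \citet{xu}. A distribution $D$ is \emph{valid}, with witness $h$, if $h(c,z)=y$ for all $(c,x,y)$ in its support and all $z\in V(x)$. The robust error of a classifier is
\[
R_D(f)=\Pr_{(c,x,y)\sim D}\big[\,f(c,z)\ne y\text{ for some }z\in A(x)\,\big].
\]

\paragraph{Privacy Loss of a Substitution Mechanism}
The affinity of two distributions is $B(P,Q)=\sum_z\sqrt{P(z)Q(z)}$. Their R\'enyi divergence of order $1/2$ is $-2\log B(P,Q)$.

\begin{definition}\label{def:eps}
A word mechanism $M$ assigns to each word $w$ a distribution $M_w$ on $V(w)$. The optimal privacy loss of the threat model is
\[
\es=\min_M\ \max_{w\sim w'}\ \big(-2\log B(M_w,M_{w'})\big).
\]
\end{definition}

This is the order-$1/2$ version of R\'enyi privacy \citep{mironov}, and it is weaker than the usual notions. For instance, an $(\epsilon,\delta)$-indistinguishable pair has affinity at least $2(1-\delta)/(1+e^{\epsilon})$. Since $B$ is jointly concave, an optimal mechanism is found by a convex program with $\sum_w|V(w)|$ variables. Uniform substitution from $A(w)$ shows that $\es\le2\log\max_w|A(w)|$. We write $M_x=\bigotimes_iM_{x_i}$ for word-by-word substitution.

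\paragraph{Local Privacy}
In a $T$-round local protocol, $n$ users hold independent examples from $D$. In each round the server assigns a randomizer to every user, based on public coins and the earlier transcript. Each user applies it to their example and sends the result, which lies in a countable set. Users may speak in every round. The protocol is \emph{$\varepsilon_0$-locally private} if, for every user and partial transcript, the product of the probabilities of that user's messages changes by a factor of at most $e^{\varepsilon_0}$ when their example changes.

\section{Overview of the Approach}
\paragraph{Learning from Perturbed Examples}
Augmentation is attractive because it treats training as a black box. The following model captures this.

\begin{definition}
A \emph{perturbation rule} $K$ assigns to each $(c,x,y)$ a distribution $K(c,x,y)$ on $V(x)$. An \emph{$\eta$-accurate trainer} for $D$ is any procedure, possibly with memory, that answers each rule $K$ with a classifier $g$ such that
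\[
\Pr_{(c,x,y)\sim D,\ z\sim K(c,x,y)}[g(c,z)\ne y]\le\eta .
\]
A \emph{defence} with $T$ rounds and width $p$ receives $n$ independent examples from $D$. In each round it submits a batch of $p$ rules and receives the answers. It then outputs a classifier. It may be randomized and is computationally unbounded.
\end{definition}

Random augmentation is the case $T=p=1$. The model also contains repeated retraining on exact worst-case attacks against any combination of earlier models, followed by any form of voting or smoothing.

\paragraph{Why Privacy Loss Appears}
To be robust, a defence must rule out one member of each confusable pair of sentences with different labels. A trained model can agree with both members only if their perturbation distributions are easy to tell apart. For the upper bound, we start from the least distinguishable distributions and show that each round removes about $\log(1/\eta)$ of their divergence. For the lower bound, the trainer tells the two members apart using a fresh block of $\ell/T$ words in each round. It thereby meets its accuracy guarantee without revealing which member occurs in the data.

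\section{Reweighted Gumbel Mechanism}
Algorithm~\ref{alg} starts from an optimal word mechanism. In later rounds it multiplies the probability of a perturbation by $\lambda$ for every earlier model that it fools. The final classifier considers all labelled sentences from which its input could have been produced, and it chooses the one that agrees best with the trained models.

\begin{algorithm}[ht]\small
\SetKwInOut{Input}{Input}
\Input{Mechanism $M$ attaining $\es$, number of rounds $T$, weight $\lambda>1$, a trainer.}
Let $N_t(c,z,y)=|\{j\le t:g_j(c,z)\ne y\}|$ and $Z_t(c,x,y)=\sum_zM_x(z)\lambda^{N_t(c,z,y)}$.\\
\For{$t=1,\dots,T$}{
Let $K_t(c,x,y)$ return $\arg\min_{z}\{-\log M_x(z)-N_{t-1}(c,z,y)\log\lambda-G_z\}$, where the $G_z$ are independent standard Gumbel variables. Equivalently, $z$ has probability $M_x(z)\lambda^{N_{t-1}(c,z,y)}/Z_{t-1}(c,x,y)$.\\
Submit $K_t$ to the trainer and receive $g_t$.}
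\Return $f$, where $f(c,z)$ is the label of a pair $(x,y)$ minimizing $Z_T(c,x,y)$ subject to $z\in A(x)$.
\caption{Reweighted Gumbel Training}\label{alg}
\end{algorithm}

\section{Theoretical Results}
We organize the results around four questions.
\begin{enumerate}[label=\textbf{Q\arabic*}]
\item How much retraining on perturbed examples does worst-case robustness need?
\item Can a mechanism gain by perturbing the words of a sentence jointly?
\item How does the cost depend on the geometry and density of the vocabulary?
\item Does the trade-off persist for private learners that are not black boxes?
\end{enumerate}

\subsection{The Price of Robustness (Q1)}
\begin{theorem}\label{thm:law}
Fix any threat model $(\W,A,V)$, integers $\ell,T,p\ge1$, and $\alpha,\eta\in(0,1/2)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that
\[
\log\frac{\alpha}{4\eta}>\es\,\frac{\ell}{T}.
\]
Then Algorithm~\ref{alg} with $\lambda=\alpha/\eta$ has $R_D(f)\le\alpha$ for every valid $D$ and every $\eta$-accurate trainer.
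\item Suppose that
\[
\log\frac{p}{2\eta}<\frac{\es}{2}\Big\lfloor\frac{\ell}{T}\Big\rfloor .
\]
Take any defence with $T$ rounds, width $p$ and any number $n$ of examples, and any $\gamma>0$. Then there are a valid $D$ with binary labels and an $\eta$-accurate trainer for which $\E R_D(f)\ge\frac12-\gamma$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. The latter also shows that neither the coefficient $1$ in (a) nor the coefficient $1/2$ in (b) can be improved in general.

The theorem gives a dichotomy. We have $\es=0$ exactly when the words in each connected component of the confusability graph share a permitted substitute. In that case one round suffices at every sentence length, in the manner of \citet{jones}. In every other case, a single round of augmentation guarantees robustness only if $\eta$ is exponentially small in $\ell$. For small constant $\eta$ the required number of rounds is $\Theta(\ell)$.

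\subsection{Optimality of Word-Level Mechanisms (Q2)}
\begin{theorem}\label{thm:tensor}
There is a distribution $\mu$ on confusable pairs of words with the following property. For every $b\ge1$ and all families of distributions $P_x,Q_x$ on $V(x)$, indexed by $x\in\W^b$,
\[
\E_{(x,x')\sim\mu^{\otimes b}}\,B(P_x,Q_{x'})\le e^{-\es b/2}.
\]
Consequently, the optimal privacy loss on sentences of $b$ words is exactly $\es b$, and word-by-word substitution attains it.
\end{theorem}

The two families may differ, so the bound covers mechanisms that look at the label. The proof is in Appendix~\ref{app:tensor}.

\subsection{Geometry and Density of the Vocabulary (Q3)}
Both estimates below are proved in Appendix~\ref{app:examples}. The first concerns $\ell_\infty$ attacks of radius $1$ on a discrete torus, when labels are stable up to radius $\rho$.

\begin{proposition}\label{prop:torus}
Let $\rho\ge2$ and $Q\ge2\rho+3$ be integers. Let $\W=\mathbb Z_Q$, $A(w)=w+\{-1,0,1\}$ and $V(w)=w+\{-\rho,\dots,\rho\}$. Then
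\[
-2\log\cos\frac{\pi}{\rho+2}\ \le\ \es\ \le\ -2\log\cos\frac{\pi}{\rho+1}.
\]
In particular, $\es=(1+o(1))\pi^2/\rho^2$ as $\rho\to\infty$.
\end{proposition}

The threshold in this model is therefore
\[
T\rho^2\log(1/\eta)\asymp\ell .
\]
At $T=1$ this is the square-root barrier familiar from randomized smoothing. At constant $\rho$ and $\eta$ it is the logarithm of the number of attacks, as in boosting. Theorem~\ref{thm:law} gives the whole curve between these two cases.

The second estimate treats the nearest-neighbour candidate lists of \citet{xu}.

\begin{proposition}\label{prop:knn}
Let $d$ be any metric on $\W$, let $2\le k<|\W|$, and let $r(w)$ be the $(k+1)$-st smallest of the distances $d(w,z)$, $z\in\W$. Let $V(w)=\{z:d(w,z)<r(w)\}$ and $A(w)=\{z:d(w,z)\le r(w)/\rho\}$, where $\rho>16\log k$. Then the mechanism
\[
M_w(z)\propto\big(k^{-d(w,z)/r(w)}-k^{-1}\big)^2,\qquad z\in V(w),
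\]
shows that $\es\le-\log\big(1-(16\log k/\rho)^2\big)$.
\end{proposition}

The noise scale follows the local radius $r(w)$. As a result, the bound is the same in dense and sparse regions, and it depends on neither the vocabulary size nor the embedding dimension. The factor $\log k$ parallels the local partitions of \citet{abn}.

\subsection{Robustness of Locally Private Learners (Q4)}
Here $V=A$ and there is no context. Call the threat model \emph{non-transitive} if it has words with $w_0\sim w_*\sim w_1$ and $w_0\not\sim w_1$.

\begin{theorem}\label{thm:local}
Let $T\ge1$ and $\varepsilon_0>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that a class $H$ has a one-round $\varepsilon_0$-locally private learner that, with $n_0(\eta,\gamma)$ users, has ordinary error at most $\eta$ with probability $1-\gamma$ on every distribution realizable by $H$. Then a $T$-round $\varepsilon_0$-locally private protocol with
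\[
T\cdot n_0\big(\tfrac{\alpha}{5}e^{-\es\ell/T},\ \gamma/T\big)
\]
users has robust error at most $\alpha$ with probability $1-\gamma$, on every valid distribution with a witness in $H$.
\item For every non-transitive threat model and every $\ell\ge2T+3$, there is a binary class $H$ with $|H|\le2^\ell$ that satisfies the assumption of (a) with
\[
n_0(\eta,\gamma)=O\Big(\frac{\ell^2(\ell+\log(1/\gamma))}{\eta^2\min(\varepsilon_0,1)^2}\Big).
\]
Nevertheless, a $T$-round $\varepsilon_0$-locally private protocol with expected robust error at most $1/4$ on all valid distributions with a witness in $H$ needs
\[
n\ \ge\ \frac{2^{\frac12\lfloor\ell/(2T+3)\rfloor}}{4e^{\varepsilon_0}\,T(T+1)}\quad\text{users.}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:local}. Without privacy, the class in (b) is robustly learnable from $O(\ell/\alpha)$ examples by the usual union bound. So privacy alone and robustness alone are both cheap, while achieving both in one round costs $2^{\Omega(\ell)}$ examples. For a fixed non-transitive threat model and fixed $\varepsilon_0$, part (a) preserves polynomial sample complexity with $\lceil\ell/\log\ell\rceil$ rounds. Part (b) shows that $o(\ell/\log\ell)$ rounds cannot do so in general.

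\section{Discussion and Conclusion}
Private word substitution is the right starting point for black-box robust training, and its optimal privacy loss determines how much retraining is needed. A single round does not in general replace worst-case training. This is compatible with the experiments of \citet{xu}, which concern particular networks and a randomized attacker.

The results have three limits. Algorithm~\ref{alg} is efficient in calls to the trainer, but its sampling and decision steps can take exponential time. We assume valid, hence noiseless, distributions. Finally, the unconditional lower bound is proved only for $V=A$. We leave open whether locally private learners can exploit slack better than black-box defences can.

\appendix

\section{Robustness Proof for the Reweighted Gumbel Mechanism}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
The hypothesis says that $\lambda^Te^{-\es\ell}>4^T$, so in particular $\lambda>4$. Let $e_t(c,x,y)$ be the probability that $g_t(c,z)\ne y$ for $z\sim K_t(c,x,y)$, and let $\bar e=\frac1T\sum_te_t$. We have $Z_0=1$ and $Z_t=Z_{t-1}(1+(\lambda-1)e_t)$. The inequality of arithmetic and geometric means gives $Z_T\le(1+\lambda\bar e)^T$.

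The trainer guarantees $\E_D\,\bar e\le\eta$. By Markov's inequality, $\bar e\le1/\lambda$ with probability at least $1-\lambda\eta=1-\alpha$. Fix an example for which this holds, so that $Z_T(c,x,y)\le2^T$.

Let $x'\sim x$ and $y'\ne y$. At any point, each $g_t$ differs from at least one of $y$ and $y'$. Hence $N_T(c,z,y)+N_T(c,z,y')\ge T$ for every $z$. By Cauchy--Schwarz,
\[
Z_T(c,x,y)\,Z_T(c,x',y')\ \ge\ \lambda^TB(M_x,M_{x'})^2
=\lambda^T\prod_{i=1}^\ell B(M_{x_i},M_{x'_i})^2\ \ge\ \lambda^Te^{-\es\ell}>4^T .
\]
Therefore $Z_T(c,x',y')>2^T\ge Z_T(c,x,y)$. For any $z\in A(x)$, the minimization that defines $f(c,z)$ includes $(x,y)$ and involves only sentences confusable with $x$. Every minimizer thus has label $y$.
\end{proof}

\section{Optimality of Word-by-Word Substitution}\label{app:tensor}
\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Put $\theta=e^{-\es/2}=\max_M\min_{w\sim w'}B(M_w,M_{w'})$. For a distribution $\mu$ on confusable ordered pairs, let
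\[
F_\mu(M)=\sum_{w,w'}\mu(w,w')\sum_z\sqrt{M_w(z)M_{w'}(z)} .
\]
This function is continuous, concave in $M$ and linear in $\mu$, and both variables range over compact convex sets. By the minimax theorem, some $\mu$ has $\max_MF_\mu(M)=\theta$. Symmetrizing $\mu$ does not change $F_\mu$, so we take $\mu$ symmetric.

We first obtain dual weights. For $m\in[0,\infty)^\W$, let $\Phi(m)$ be the maximum of $F_\mu$ over nonnegative arrays in which $M_w$ is supported on $V(w)$ and has total mass $m_w$. The function $\Phi$ is finite, nonnegative, concave and homogeneous of degree one, and $\Phi(\one)=\theta$. It has a supergradient $a$ at the interior point $\one$:
\[
\Phi(m)\le\theta+\langle a,m-\one\rangle\quad\text{for all }m\ge0 .
\]
Taking $m=0$ and $m=2\cdot\one$ gives $\sum_wa_w=\theta$. Thus $\Phi(m)\le\langle a,m\rangle$, and $a\ge0$ because $\Phi\ge0$.

Next we turn these weights into an operator bound. Fix a word $z$ and let $I_z=\{w:z\in V(w)\}$. Given $u\in\mathbb R^{I_z}$, consider the array whose only nonzero entries are $M_w(z)=u_w^2$ for $w\in I_z$. It shows that
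\[
\sum_{w,w'\in I_z}\mu(w,w')\,|u_w|\,|u_{w'}|\le\sum_{w\in I_z}a_wu_w^2 .
\]
Fix $\tau>0$ and put $\tilde a_w=a_w+\tau$. By the last inequality, the symmetric matrix
\[
S_z=\Big(\mu(w,w')/\sqrt{\tilde a_w\tilde a_{w'}}\Big)_{w,w'\in I_z}
\]
has operator norm at most $1$.

Now let $z\in\W^b$. The sentences $x$ with $z\in V(x)$ form the product $I_{z_1}\times\dots\times I_{z_b}$. The matrix $S_{z_1}\otimes\dots\otimes S_{z_b}$ is indexed by this set and has norm at most $1$. Write $\tilde a(x)=\prod_i\tilde a_{x_i}$, and apply the matrix to the vectors $\sqrt{\tilde a(x)P_x(z)}$ and $\sqrt{\tilde a(x)Q_x(z)}$. We obtain
\[
\sum_{x,x'}\mu^{\otimes b}(x,x')\sqrt{P_x(z)Q_{x'}(z)}\ \le\ \frac12\sum_x\tilde a(x)\big(P_x(z)+Q_x(z)\big).
\]
Summing over $z$ bounds the expected affinity by $\sum_x\tilde a(x)=(\theta+\tau|\W|)^b$. Letting $\tau\to0$ proves the inequality.

Taking $P=Q$ shows that every sentence-level mechanism has a confusable pair with privacy loss at least $\es b$. Since affinity is multiplicative, the product of optimal word mechanisms attains this value.
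\end{proof}

\section{Lower Bound for All Black-Box Defences}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Let $b=\lfloor\ell/T\rfloor$ and $\omega=\frac12e^{-\es b/2}$. The hypothesis says that $\omega<\eta/p$, which forces $b\ge1$. Split the first $bT$ positions into $T$ consecutive blocks of length $b$, and write $x[t]$ for block $t$ of $x$. Let $\mu$ be given by Theorem~\ref{thm:tensor}, and let $N$ be a large integer.

\emph{The instance.} Independently for each $c\in\{1,\dots,N\}$, draw $(x^{c,0},x^{c,1})\sim\mu^{\otimes\ell}$ and an independent uniform bit $y_c$. Let $D$ be uniform on the triples $(c,x^{c,y_c},y_c)$. It is valid, with witness $h(c,z)=y_c$. All classifiers below are set to $0$ on other contexts.

\emph{The trainer.} In round $t$, let $K$ be the average of the $p$ submitted rules. For a context $c$, a bit $y$ and $u\in\W^b$, form a random sentence $x$ as follows. Its first $t-1$ blocks are those of $x^{c,y}$, and its block $t$ is $u$. Its remaining words are drawn independently from the marginal of $\mu$ on side $y$. Let $P^{c,y}_u$ be the law of $z[t]$ for $z\sim K(c,x,y)$. This is a distribution on $V(u)$. Define
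\[
g_t(c,z)=\arg\max_{y\in\{0,1\}}P^{c,y}_{x^{c,y}[t]}\big(z[t]\big),
\]
breaking ties towards $0$. The trainer answers a rule with $g_t$ if $g_t$ has error at most $\eta$ under that rule, and with $h$ otherwise. It is therefore $\eta$-accurate on every instance.

\emph{The ideal run.} Consider the run in which every answer in round $t$ is $g_t$. Call a context \emph{unseen} if it does not occur among the $n$ examples. Let $\mathcal F_t$ be generated by the defence's coins, the sampled contexts together with their pairs and labels, and the first $t$ blocks of all pairs. The classifier $g_t$ depends only on $K$ and these blocks. By induction, the rules of round $t$ are $\mathcal F_{t-1}$-measurable and the output $f$ is $\mathcal F_T$-measurable.

Condition on $\mathcal F_{t-1}$, which fixes all the families $P^{c,y}$. For unseen contexts, the remaining word pairs and the labels are still independent with their original laws. Let $e_c$ be the error of $g_t$ under $K(c,x^{c,y_c},y_c)$. For unseen $c$, these variables are conditionally independent and lie in $[0,1]$. Averaging first over the label and the words after block $t$ gives
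\begin{equation}\label{eq:overlap}
\E[e_c\mid\mathcal F_{t-1}]
=\frac12\,\E_{(u,u')\sim\mu^{\otimes b}}\sum_{\zeta\in\W^b}\min\big\{P^{c,0}_u(\zeta),P^{c,1}_{u'}(\zeta)\big\}\ \le\ \omega .
\end{equation}
The inequality follows from $\min(s,s')\le\sqrt{ss'}$ and Theorem~\ref{thm:tensor}.

By Hoeffding's inequality, the error of $g_t$ under $K$ is at most $\omega+n/N+N^{-1/4}$, except with probability $e^{-2\sqrt N}$. For large $N$ this is at most $\eta/p$, and then $g_t$ has error at most $\eta$ under each of the $p$ rules. So the real and ideal runs coincide except with probability $Te^{-2\sqrt N}$.

\emph{The robust error.} For each $c$, choose $z^c\in A(x^{c,0})\cap A(x^{c,1})$ as a function of the pair. In the ideal run, for unseen $c$, the bit $y_c$ is uniform given $f$ and $z^c$. Hence $f(c,z^c)\ne y_c$ with probability $1/2$. In the real run it follows that
\[
\E R_D(f)\ge\tfrac12(1-n/N)-Te^{-2\sqrt N},
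\]
which exceeds $\frac12-\gamma$ for large $N$. This is an average over instances, so some fixed instance attains it.
\end{proof}

\paragraph{Sharpness of the Constants}
Let $\W=\{*,0,1\}$, with $A(*)=\W$, $A(0)=\{0\}$, $A(1)=\{1\}$ and $V=A$. Then $\es=\log2$. Repeat the proof with $\mu$ uniform on $(*,0)$ and $(*,1)$. Now $P^{c,1}_{u'}$ is the point mass at a uniform $u'\in\{0,1\}^b$, so the expression in~\eqref{eq:overlap} equals $\frac122^{-b}$. Part (b) thus holds for this model with $\es$ in place of $\es/2$, and the coefficient in (a) cannot be lowered.

For the other constant, let $\W=\mathbb Z_3$ and $A(w)=V(w)=\{w,w+1\}$. By $\sqrt{ss'}\le(s+s')/2$, the three affinities between distinct words sum to at most $3/2$. Uniform substitution makes each equal to $1/2$, so $\es=2\log2$. Run Algorithm~\ref{alg} with this mechanism and $T=1$. Any two sets $V(x)$ intersect, so $e_1(c,x,y)+e_1(c,x',y')\ge2^{-\ell}$ whenever $y\ne y'$. The output is therefore robustly correct on each example with $e_1<2^{-\ell-1}$. By Markov's inequality, $R_D(f)\le\alpha$ as soon as $\log\frac{\alpha}{2\eta}>\frac12\es\ell$. So the coefficient in (b) cannot be raised.

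\section{Privacy Loss vs.\ Geometry of the Vocabulary}\label{app:examples}
\begin{proof}[Proof of Proposition~\ref{prop:torus}]
Words are confusable when their cyclic distance is at most $2$. For fixed $z$, the function $w\mapsto\sqrt{M_w(z)}$ is supported on an interval of $2\rho+1$ words. In this interval the pairs $(w,w+2)$ form two paths, with $\rho+1$ and $\rho$ vertices. The largest adjacency eigenvalue of a path on $j$ vertices is $2\cos\frac{\pi}{j+1}$. Hence
\[
\sum_wB(M_w,M_{w+2})\le\cos\frac{\pi}{\rho+2}\sum_z\sum_wM_w(z)=Q\cos\frac{\pi}{\rho+2},
\]
which gives the lower bound on $\es$.

For the upper bound, put $\varphi=\pi/(2\rho+2)$. Let $u(j)=\cos(\varphi j)$ for $|j|\le\rho$ and $u(j)=0$ for other integers $j$. Take $M_w(w+j)\propto u(j)^2$ for $|j|\le\rho$. Since $\cos(\varphi j)\le0$ when $|j|\in\{\rho+1,\rho+2\}$,
\[
u(j+i)+u(j-i)\ge2\cos(i\varphi)\,u(j)\qquad\text{for }|j|\le\rho,\ i\in\{1,2\}.
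\]
Multiplying by $u(j)$ and summing gives $B(M_w,M_{w+i})\ge\cos(2\varphi)=\cos\frac{\pi}{\rho+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:knn}]
Put $s_w(z)=\min\{r(w),d(w,z)\}/r(w)$ and $u_w(z)=k^{-s_w(z)}-k^{-1}$. Then $u_w\ge0$ is supported on $V(w)$, which has at most $k$ words, and $u_w(w)\ge1/2$.

Let $w\sim w'$ with $r(w)\ge r(w')$, so that $\delta=d(w,w')\le2r(w)/\rho$. The function $r$ is $1$-Lipschitz. The numerators of $s_w(z)$ and $s_{w'}(z)$ therefore differ by at most $\delta$, and so do the denominators. It follows that $|s_w(z)-s_{w'}(z)|\le2\delta/r(w)\le4/\rho$. By the mean value theorem,
\[
|u_w(z)-u_{w'}(z)|\le\frac{4\log k}{\rho}\Big(u_w(z)+u_{w'}(z)+\frac1k\Big),
\]
and the left side vanishes outside a set of at most $2k$ words. With $U=\max(\|u_w\|_2,\|u_{w'}\|_2)\ge1/2$, we get
\[
\|u_w-u_{w'}\|_2\le\frac{4\log k}{\rho}\big(2U+\sqrt{2/k}\big)\le\frac{16\log k}{\rho}\,U .
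\]
The sine of the angle between $u_w$ and $u_{w'}$ is thus at most $16\log k/\rho$. The cosine of this angle is $B(M_w,M_{w'})$, which proves the claim.
\end{proof}

\section{Rounds vs.\ Samples under Local Privacy}\label{app:local}
\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Run Algorithm~\ref{alg} with $\eta=\frac{\alpha}{5}e^{-\es\ell/T}$, using fresh users in each round. In round $t$, each of these users draws $z\sim K_t(x,y)$ and applies the given learner's randomizer to $(z,y)$. Randomized preprocessing preserves local privacy. The law of $(z,y)$ is realized by the witness in $H$, so all $T$ classifiers have error at most $\eta$ with probability at least $1-\gamma$. On this event the proof in Appendix~\ref{app:upper} applies.
\end{proof}

The rest of this appendix proves part (b).

\paragraph{The Class}
Put $L=T+1$, $m=\lfloor\ell/(2L+1)\rfloor$ and $q=2^m$. Identify the field $\mathbb F_q$ with $\{0,1\}^m$, and let $\langle\cdot,\cdot\rangle$ be the inner product of bit strings. Labels and congruences are taken modulo $2$.

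Read a word as the bit $1$ if it lies in $A(w_1)$, and as $0$ otherwise. All words of $A(w_0)$ read as $0$. The first $(2L+1)m$ words of a sentence then spell field elements $v,a_1,b_1,\dots,a_L,b_L$. We call $(a_j,b_j)$ \emph{link} $j$. The \emph{path} of the sentence is $\pi=(\pi_1,\dots,\pi_L)$, where $\pi_0=0$ and $\pi_j=a_j\pi_{j-1}+b_j$. For $s\in\mathbb F_q^L$ and $\beta\in\{0,1\}$, put $s_0=0$ and define
\[
h_{s,\beta}=
\begin{cases}
j+1&\text{if $j$ is the first index with $\pi_j\ne s_j$},\\
\beta+\langle v,s_L\rangle&\text{if }\pi=s .
\end{cases}
\]
Let $H$ be the class of these functions. Its size is at most $2q^L\le2^\ell$.

\begin{lemma}\label{lem:easy}
The class $H$ has a one-round learner with the sample size stated in Theorem~\ref{thm:local}(b).
\end{lemma}
\begin{proof}
The indicator that $h_{s,\beta}$ errs on an example with label $y$ equals
\[
\sum_{j=1}^L\Big(\one[\pi_{<j}=s_{<j},\,y\equiv j]-\one[\pi_{\le j}=s_{\le j},\,y\equiv j]\Big)
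+\one\big[\pi=s,\ y+\langle v,\pi_L\rangle\equiv\beta+1\big].
\]
This has the form $\sum_{i=1}^{2L+1}\sigma_i\one[\kappa_i=k_i(s,\beta)]$, where $\sigma_i=\pm1$ and the key $\kappa_i$ depends only on the example.

We estimate the terms with a random-sign frequency oracle, as in \citet{bs}. Each user receives a public uniform index $i$ and a public uniformly random function $\chi$ from key values to $\{\pm1\}$. The user sends $o=\chi(\kappa_i)$, with the sign flipped with probability $1/(1+e^{\varepsilon_0})$. This is $\varepsilon_0$-locally private. The quantity
\[
(2L+1)\coth(\varepsilon_0/2)\,\sigma_i\,o\,\chi\big(k_i(s,\beta)\big)
\]
is an unbiased estimate of the error of $h_{s,\beta}$, and its absolute value is at most $\ell\coth(\varepsilon_0/2)$. By Hoeffding's inequality and a union bound, the stated number of users estimates all these errors within $\eta/2$ with probability $1-\gamma$. The server outputs a hypothesis with the smallest estimate.
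\end{proof}

\paragraph{The Hard Distributions}
Say that link $j$ is \emph{planted} if $a_j$ is uniform and $b_j=s_j-a_js_{j-1}$. To sample from $D_{s,\beta}$, draw $v$ uniformly, set $y=\beta+\langle v,s_L\rangle$, and independently plant all links with $j\equiv y$. Spell $v$ and these links with the words $w_0$ and $w_1$. Fill the positions of the other links with $w_*$, and any leftover positions with $w_0$.

\begin{lemma}\label{lem:conflict}
The distribution $D_{s,\beta}$ is valid with witness $h_{s,\beta}$. Moreover, $R_{D_{s,0}}(f)+R_{D_{s,1}}(f)\ge1$ for every classifier $f$.
\end{lemma}
\begin{proof}
An attack changes neither $v$ nor a planted link. If link $j$ is planted and $\pi_{j-1}=s_{j-1}$, then $\pi_j=s_j$. So the attacked path either equals $s$ or first leaves it at an index $j\not\equiv y$. In both cases $h_{s,\beta}$ returns $y$.

Couple $D_{s,0}$ and $D_{s,1}$ so that they share $v$. The two labels then differ. At every position, the two words are equal or one of them is $w_*$. The sentences are therefore confusable, and $f$ makes a robust error on at least one of them.
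\end{proof}

For $1\le t\le L$, define a distribution $G_t$ on examples of the same format. In it, $v$ and $y$ are independent and uniform. The links with $j\equiv y$ are independent, planted if $j\le t$, and uniform on $\mathbb F_q^2$ if $j>t$. Thus $G_t$ depends only on $s_{\le t}$, and not on $\beta$. We write $D(\phi)$ for the mean of a function $\phi$ under $D$.

\begin{lemma}\label{lem:hide}
Fix $t\le T$, $s_{<t}$, $\beta$, and a function $\phi$ from examples to $[0,1]$. For independent uniform $s_t,\dots,s_L$,
\[
\E\,\big|D_{s,\beta}(\phi)-G_t(\phi)\big|\le\frac{T+1}{\sqrt q}.
\]
\end{lemma}
\begin{proof}
First let $t<j\le L$. Let $\psi(a,b)$ be the mean of $\phi$ under $G_{j-1}$, given that $y\equiv j$ and that link $j$ is $(a,b)$. The planted links of such an example have indices $j-2,j-4,\dots$, so $\psi$ depends only on $s_{\le j-2}$. We have
\[
G_j(\phi)-G_{j-1}(\phi)=\frac1{2q}\sum_{a\in\mathbb F_q}\Big(\psi(a,s_j-as_{j-1})-\E_b\,\psi(a,b)\Big).
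\]
Given $s_{\le j-2}$, the pair $(s_{j-1},s_j)$ is uniform, because $j-1\ge t$. The $q$ values $s_j-as_{j-1}$ are then uniform and pairwise independent. The displayed difference therefore has second moment at most $1/(4q)$.

It remains to compare $D_{s,\beta}$ with $G_L$. The density of the first with respect to the second is $1+(-1)^{y+\beta+\langle v,s_L\rangle}$. Let $\Lambda$ be the list of links spelled out in an example, and put $\hat\phi_{y,\Lambda}(\sigma)=\E_v\,\phi(v,\Lambda,y)(-1)^{\langle v,\sigma\rangle}$. Then
\[
D_{s,\beta}(\phi)-G_L(\phi)=\E_{(y,\Lambda)\sim G_L}\,(-1)^{y+\beta}\,\hat\phi_{y,\Lambda}(s_L).
\]
By Jensen's inequality, its second moment is at most $\E\,\hat\phi_{y,\Lambda}(s_L)^2$ under the joint law of $s$, $y$ and $\Lambda$.

If $y\not\equiv L$, then $\Lambda$ does not involve $s_L$. If $y\equiv L$, then $s_{L-1}$ and $s_L$ enter $\Lambda$ only through $b_L=s_L-a_Ls_{L-1}$. Here $s_{L-1}$ is uniform, because $L-1\ge t$. So $s_L$ is uniform given $(y,\Lambda)$, except when $y\equiv L$ and $a_L=0$. That event has probability at most $1/q$. Parseval's identity gives $\sum_\sigma\hat\phi_{y,\Lambda}(\sigma)^2\le1$, so the second moment is at most $2/q$.

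Adding the bounds gives $(T/2+\sqrt2)/\sqrt q\le(T+1)/\sqrt q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
Lemma~\ref{lem:easy} gives the ordinary learner. For the lower bound, draw $s$ and $\beta$ uniformly, fix the public coins, and write $D=D_{s,\beta}$.

Fix a transcript of the first $t-1$ rounds and a user. Let $\phi(\xi)$ be the product of the probabilities of that user's past messages when their example is $\xi$. By privacy, $\phi$ is positive everywhere. Rescale it so that its minimum, attained at some $\xi_0$, is $1$. Let $J_o(\xi)$ be the probability that the user's next message is $o$. Given $s$, $\beta$ and the transcript, the users' next messages are independent, and this user's message has law
\[
o\ \mapsto\ D(\phi J_o)/D(\phi).
\]
Define an ideal process by using $G_t$ in place of $D$ in this formula in round $t$. Its transcript before round $t$ depends on $(s,\beta)$ only through $s_{<t}$.

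Privacy gives $0\le\phi J_o\le e^{\varepsilon_0}J_o(\xi_0)$, and $\sum_oJ_o(\xi_0)=1$. Condition on $s_{<t}$, $\beta$ and the ideal transcript before round $t$. Then $s_t,\dots,s_L$ are still independent and uniform. Applying Lemma~\ref{lem:hide} to each rescaled function $\phi J_o$ gives
\[
\E\sum_o\big|D(\phi J_o)-G_t(\phi J_o)\big|\le\frac{e^{\varepsilon_0}(T+1)}{\sqrt q}.
\]
If $r$ and $r'$ are nonnegative vectors of mass at least $1$, their normalizations are within total variation distance $\|r-r'\|_1$. Since $\phi\ge1$, the right side also bounds the expected total variation distance between the real and ideal laws of the message.

Couple the two processes optimally, round by round, until they first differ. There are at most $nT$ messages, so they differ with probability at most $nT(T+1)e^{\varepsilon_0}/\sqrt q$.

In the ideal process, the output is independent of $\beta$ given $s$. By Lemma~\ref{lem:conflict}, its expected robust error is at least $1/2$. In the real process, therefore,
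\[
\E R_{D_{s,\beta}}(f)\ \ge\ \frac12-\frac{nT(T+1)e^{\varepsilon_0}}{\sqrt q}.
\]
This remains true after averaging over the public coins. If the left side is at most $1/4$, then $n\ge\sqrt q/\big(4e^{\varepsilon_0}T(T+1)\big)$. Since $q=2^{\lfloor\ell/(2T+3)\rfloor}$, this is the stated bound.
\end{proof}

\end{document}
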